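# Adaptive Phenotype Testing with Arbitrary Mechanisms: The Exact Leading Constant for Randomized Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** In phenotype testing, one experiment on a subset of $n$ items (genes) shows $k$ phenotypes at once, each governed by at most $d$ unknown items. Chin, Leung and Yiu studied phenotypes that are the AND or the OR of their items. We let the mechanisms be arbitrary unknown Boolean functions and ask how many tests are saved by studying the phenotypes together.

For fixed $d$ and $k=n^{o(1)}$, we show that the optimal number of tests for a randomized adaptive algorithm with a fixed error probability in $(0,1/2]$ is $(\Gamma(k,d)+o(1))\log_2 n$, where
$$\Gamma(k,d)=\min_{1\le e\le d}\{2^{e-1}+k(d-e)\}$$
and $e$ ranges over integers. The constant stops growing, at $2^{d-1}$, once $k\ge 2^{d-2}$. Two stages of tests suffice. If the mechanisms are arbitrary formulas built from AND and OR, the constant is the same, and it is attained in expectation by an algorithm that never errs.

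## 1 Introduction

A knockout experiment switches off a chosen set of genes, after which many traits of the organism can be observed together. Chin, Leung and Yiu [5] modeled this as the *adaptive phenotype testing (APT) problem*. There are $n$ items and $k$ phenotypes, each phenotype is the AND or the OR of at most $d$ items, and a test reports all $k$ phenotypes. They gave an algorithm with $O(d\sqrt k\log n)$ tests, and better algorithms for $k,d\le2$. They closed by suggesting the study of mechanisms that mix AND and OR.

Mixed mechanisms raise a question about what sharing an experiment is worth. Phenotypes with disjoint sets of responsible items can be investigated in parallel. A shared item, however, can act as a switch. If the phenotypes are $s\vee u$ and $s\wedge w$, then a test says nothing about $u$ when $s$ is present, and nothing about $w$ when $s$ is absent. Longer formulas allow many overlapping switches, and the switches themselves have to be found. We ask how much can always be saved, whatever the mechanisms and their overlaps.

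With one phenotype and an arbitrary mechanism, this is the problem of learning a $d$-junta from membership queries, studied by Damaschke [6,7] and by Bshouty and Costa [4]. For fixed $d$, a randomized algorithm can put the items into a few random pools, learn the function on the pools, and then locate each responsible item. This takes about $d\log_2 n$ tests in two stages. Both randomness and adaptivity are needed: deterministic algorithms require $\Omega(2^d\log n)$ tests [6], and so do randomized non-adaptive ones [4].

These results give two upper bounds for $k$ phenotypes. Treating them separately costs about $kd\log_2n$ tests. A non-adaptive design with $O(d2^d\log n)$ tests [4] serves all of them together. In a related setting, Akutsu, Miyano and Kuhara [2] identify Boolean networks of bounded indegree from $O(\log n)$ random patterns. Counting gives a lower bound of about $d\log_2n$. To our knowledge, the leading constant for several phenotypes with arbitrary mechanisms has not been determined.

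### 1.1 Our contributions

For randomized algorithms, fixed $d$ and $k=n^{o(1)}$, we show that the leading constant is $\Gamma(k,d)$ (Table 1). When $k\le2^{d-1}$, the saving $kd-\Gamma(k,d)$ is the total depth of the leaves of a balanced binary tree with $k$ leaves.

| Number of phenotypes | Optimal number of tests, divided by $\log_2 n$ |
|---|---|
| **General solution** | |
| $k\le 2^{d-1}$, with $L=\lceil\log_2k\rceil$ | $k(d-L-1)+2^L+o(1)$ |
| $2^{d-2}\le k\le n^{o(1)}$ | $2^{d-1}+o(1)$ |
| **Special cases** ($d\ge3$) | |
| $k=2$ | $2d-2+o(1)$ |
| $k=3$ | $3d-5+o(1)$ |
| $k=4$ | $4d-8+o(1)$ |

Table 1. Our results for arbitrary mechanisms, randomized algorithms and fixed $d$.

The lower bound comes from a tree of switches known to the experimenter. The main work is to show that no other instance is harder. Uniformly random tests do not suffice, since for large $d$ they need about $2^d\log_2n$ tests on a single AND. We identify the structure responsible for this loss and change the distribution of the tests only there. A separate reduction then handles small $k$.

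We use three ideas from earlier work. The random pools come from [4,7]. The decoding argument is random coding for a multiple access channel [1], as applied to search problems in [3,9,11]. Lemma 5 is a form of a classical fact about essential variables due to Solovjev, Lupanov and Salomaa (see [10]). We include proofs of the versions we need.

## 2 Preliminaries

Let $U=\{1,\dots,n\}$ with $n\ge4$. A *phenotype* is a function $P:2^U\to\{0,1\}$. An item $i$ is *responsible* for $P$ if $P(S\cup\{i\})\ne P(S\setminus\{i\})$ for some $S$.

In the *APT problem with arbitrary mechanisms*, there are unknown phenotypes $P_1,\dots,P_k$, each with at most $d$ responsible items. A test on $S\subseteq U$ returns $(P_1(S),\dots,P_k(S))$, and the task is to determine all the $P_r$. Tests in one *stage* are chosen before any of their results is seen. A randomized algorithm has *error* $\delta$ if, on every instance, it is correct with probability at least $1-\delta$. Tests are counted in the worst case unless stated otherwise.

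Logarithms have base 2, and constants in $O(\cdot)$ depend only on $d$. We take $0<\delta\le1/2$ and put $\lambda=\log(2k/\delta)$.

Increasing $e$ by one changes $2^{e-1}+k(d-e)$ by $2^{e-1}-k$. This gives the expressions for $\Gamma(k,d)$ in Table 1. In all cases $\Gamma(k,d)\le2^{d-1}$.

We write $H$ for entropy, $I$ for mutual information and $h$ for the binary entropy function. By concavity, $-(1-p)\log(1-p)\ge p$ on $[0,1/2]$. Hence
$$h(2^{-j})\ge (j+1)2^{-j}\qquad(j\ge1).\tag{1}$$

For a Boolean function $f$, let $V(f)$ be the set of variables on which it depends. We call these its *variables*. We say that $f$ *meets* a set $A$ if $V(f)\cap A\neq\emptyset$.

**Lemma 1** (see [4,6]): There is a set of $O(\log(q+2))$ points of $\{0,1\}^q$ on which any two distinct functions with at most $d$ variables differ.

**Proof:** There are at most $(q+1)^d2^{2^d}$ such functions. Any two differ at a uniformly random point with probability at least $2^{-2d}$. Take independent random points and apply a union bound over pairs. □

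Our first stage reduces APT to a problem with known mechanisms. A *located problem* consists of a known family $\mathcal F$ of Boolean functions and known disjoint pools $B_v\subseteq U$, one for each $v\in V=\bigcup_{f\in\mathcal F}V(f)$. Each pool $B_v$ hides one item $u_v$. A test on $S$ returns $f(x)$ for every $f\in\mathcal F$, where $x_v=1$ if and only if $u_v\in S$. The task is to find all the $u_v$. We can always *force* $x_v$ to be 1 or 0 by including or omitting all of $B_v$.

**Lemma 2:** One stage of $O(\lambda)$ tests reduces the APT problem to a located problem with at most $k$ functions, each with at most $d$ variables. The reduction is correct with probability at least $1-\delta/2$.

**Proof:** Assign the items independently and uniformly to $q=\lceil (kd)^2/\delta\rceil$ pools. There are at most $kd$ responsible items, so two of them share a pool with probability at most $\delta/2$.

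The function $f_r(x)=P_r(\bigcup_{v:x_v=1}B_v)$ always has at most $d$ variables. The tests given by Lemma 1 therefore determine all the $f_r$ simultaneously. If no two responsible items share a pool, the variables of $f_r$ are exactly the pools holding the responsible items of $P_r$. Substituting these items into $f_r$ gives $P_r$. □

## 3 APT algorithms for general $k$ and $d$

Sections 3.1 and 3.2 solve a located problem with about $2^{d-1}\log n$ tests. Section 3.3 lowers the constant to $\Gamma(k,d)$.

### 3.1 The distribution of a test

Fix a located problem whose functions have at most $d$ variables each, and put $\rho=2^{1-d}$. We want each test to yield $\rho$ bits about each hidden item. We first describe when a function yields less than this on uniform inputs.

For $c\in\{0,1\}^{V(f)}$, let $\chi_c(x)$ be 1 if $x$ agrees with $c$ on all of $V(f)$, and 0 otherwise.

**Lemma 3:** Let $|V(f)|\le d$, let $\emptyset\ne J\subseteq V(f)$, and let $X$ be uniform on $\{0,1\}^{V(f)}$. At least one of the following holds.

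(i) $H(f(X)\mid X_{V(f)\setminus J})\ge\rho|J|$.

(ii) $|J|\ge2$ and $f=g\oplus\chi_c$ for some $c$ and some function $g$ of $V(f)\setminus J$.

**Proof:** Put $j=|J|$ and $t=|V(f)\setminus J|\le d-j$. For an assignment $y$ to $V(f)\setminus J$, let $\mu(y)$ be the smaller of the numbers of zeros and ones of the resulting function on $\{0,1\}^J$. The entropy in (i) is
$$2^{-t}\sum_yh(\mu(y)2^{-j}).$$
Thus (i) holds if the sum is at least $j2^{1-j}$.

Some $\mu(y)$ is positive, which suffices when $j=1$. Let $j\ge2$. If some $\mu(y)\ge2$, the sum is at least $h(2^{1-j})\ge j2^{1-j}$ by (1). If two of the $\mu(y)$ are positive, it is at least $2h(2^{-j})\ge j2^{1-j}$.

In the remaining case one $\mu(y)$ equals 1 and the others vanish. Let $g(y)$ be the majority value under $y$, and let $c$ be the single exceptional point. Then (ii) holds. □

Form (ii) is harmless when two functions have exceptional points that disagree on a variable, because their information about that variable adds up. We therefore collect variables on which the exceptional points agree.

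Call $W\subseteq V$ *pure* if there is $b\in\{0,1\}^W$ such that every $f\in\mathcal F$ meeting $W$ satisfies the following:

- $|V(f)\cap W|\ge2$;
- $f=g_f\oplus\chi_{c_f}$ for some $c_f$ and some function $g_f$ of $V(f)\setminus W$;
- $c_f$ agrees with $b$ on $V(f)\cap W$.

The empty set is pure. Fix a pure set $W$ that is maximal under inclusion, together with $b$ and the $g_f,c_f$.

We divide $W$ into *blocks* $W_1,W_2,\dots$ as follows. Start with $R=W$. At step $i$, choose $f_i\in\mathcal F$ such that $V(f_i)\cap R$ is nonempty and as small as possible. Set $W_i=V(f_i)\cap R$ and remove it from $R$. Stop when $R$ is empty.

*Every function $f$ meeting $W$ has a whole block among its variables.* Indeed, let $W_i$ be the last block that $f$ meets. At step $i$, the set $V(f)\cap R$ is a nonempty subset of $W_i$. By the choice of $f_i$, it equals $W_i$.

Now define a random point $X\in\{0,1\}^V$. Choose one variable from each block, uniformly and independently, and let $Q$ record these choices. The chosen variables and all variables outside $W$ are *free*. Give the free variables independent uniform bits, and set $X_v=b_v$ for the others.

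Given $Q$, the coordinates of $X$ are independent, and the following hold for every $f$ meeting $W$.

**(P1)** Any $t$ specified variables of $f$ all agree with $c_f$ with probability at least $2^{-t}$.

**(P2)** At least one variable in $V(f)\cap W$ is free.

The next lemma is the main step. In it, $A$ is the set of variables whose items are still unknown. The variables outside $W$ will be decoded first.

**Lemma 4:** Let $\emptyset\ne A\subseteq V$ satisfy $A\subseteq W$ or $A\supsetneq W$, and put $K=(Q,X_{V\setminus A})$. There are $f,f'\in\mathcal F$, possibly equal, and a nonempty $J\subseteq A\cap V(f)$ such that
$$I(X_J;\,f(X),f'(X)\mid K)\ge\rho|J|.\tag{2}$$
If $A\supsetneq W$, then $J$ can be chosen disjoint from $W$.

**Proof:** We take $f'=f$ except in Case (d).

**Case (a): $A\subseteq W$.**

Let $W_i$ be the first block intersecting $A$. Choose $v\in A\cap W_i$, and put $f=f_i$, $J=\{v\}$ and $j=|W_i|$. The variables of $f$ outside $W_i$ lie outside $W$ or in earlier blocks. Thus $K$ determines their values, and also $g_f(X)$.

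Consider the event that $Q$ chooses $v$ and all these variables agree with $c_f$. This event is determined by $K$. By (P1), it has probability at least $2^{j-d}/j\ge\rho$. On this event $X_v$ is uniform given $K$, and $f(X)\oplus g_f(X)$ tells whether $X_v=b_v$. This proves (2).

In the remaining cases $A\supsetneq W$, and we put $A'=A\setminus W$.

**Case (b): some $f$ meets $A'$, does not meet $W$, and satisfies Lemma 3(i) with $J=V(f)\cap A'$.**

All variables of $f$ are free, so the mutual information in (2) equals the entropy in Lemma 3(i).

**Case (c): some $f$ meets $W$, and $g_f$ depends on a variable of $A'$.**

Put $J=V(f)\cap A'$ and $j=|J|$. Since $f$ has at least two variables in $W$, it has at most $d-2-j$ variables outside $A$, and these are free. So with probability at least $2^{-(d-2-j)}$, their values turn $g_f$ into a nonconstant function $g$ of $X_J$. Condition on any value of $K$ for which this happens.

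Let $c$ be the restriction of $c_f$ to $J$. Let $N$ indicate that all variables in $V(f)\setminus J$ agree with $c_f$. Then $X_J$ is uniform, $N$ is independent of $X_J$, and $\Pr(N=1)\le1/2$ by (P2). Moreover, $f(X)=g(X_J)$ unless $X_J=c$ and $N=1$. There are two possibilities.

1. The function $g$ takes both values away from $c$. Then $f(X)$ takes each value with probability at least $2^{-j}$, while $H(f(X)\mid X_J)\le2^{-j}$. By (1), $I(X_J;f(X))\ge j2^{-j}$.
2. The function $g$ is constant away from $c$, and so takes the other value at $c$. The outcome $f(X)=g(c)$ has probability at least $2^{-j-1}$ and determines all $j$ bits of $X_J$. Hence $I(X_J;f(X))\ge j2^{-j-1}$.

Averaging over $K$ gives at least $2^{-(d-2-j)}\cdot j2^{-j-1}=\rho j$.

**Case (d): neither (b) nor (c) applies.**

Every $f$ meeting $A$ now has at least two variables in $A$ and can be written as $g_f\oplus\chi_{c_f}$, with $g_f$ a function of $V(f)\setminus A$. If $f$ meets $W$, its existing representation has this property because (c) fails. Otherwise we use Lemma 3(ii), because (b) fails.

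By the maximality of $W$, the set $A$ is not pure. So there are $f,f'$ and a common variable $v\in A$ with $c_f(v)\ne c_{f'}(v)$. The points $c_f$ all agree with $b$ on $W$, so $v\in A'$.

The events $\chi_{c_f}(X)=1$ and $\chi_{c_{f'}}(X)=1$ are disjoint, and each determines $X_v$. Each has probability at least $2^{-d}$, either by (P1) or because all its variables are free. Since $K$ determines $g_f(X)$ and $g_{f'}(X)$, both events can be recognized from $K$, $f(X)$ and $f'(X)$. Therefore
$$H(X_v\mid K,f(X),f'(X))\le1-2\cdot2^{-d}.$$
As $H(X_v\mid K)=1$, inequality (2) holds with $J=\{v\}$. □

### 3.2 A leading constant independent of $k$

**Theorem 1:** A located problem with at most $k$ functions, each with at most $d$ variables, can be solved in one stage with error $\delta/2$ using
$$2^{d-1}\log n+O(\sqrt{\lambda\log n}+\lambda)$$
tests.

**Proof:** Put $\gamma=\log(2^{d+2}kd/\delta)=O(\lambda)$. Let $T$ be the least positive integer with
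$$\rho T\ge\log n+\gamma+3d\sqrt{\gamma T}.\tag{3}$$
Solving this quadratic inequality in $\sqrt T$ gives the stated bound on $T$.

*The tests.* Make $T$ independent tests. For each, draw $Q$ as in Section 3.1. If $v$ is free, include each item of $B_v$ independently with probability $1/2$. Otherwise force $x_v=b_v$. The membership vectors $X^1,\dots,X^T$ of the hidden items are then independent copies of $X$.

*The decoding order.* Start with $A=V$. Obtain $f,f',J$ from Lemma 4 and write $Y=(f(X),f'(X))$. Shrink $J$ to an inclusion-minimal nonempty set satisfying (2). Decode the items of $J$ as described below, remove $J$ from $A$, and repeat. The last sentence of Lemma 4 ensures that the lemma applies until $A$ is empty. There are at most $kd$ steps, and their order does not depend on the test results.

Consider one step. By the chain rule and the minimality of $J$, every nonempty $M\subseteq J$ satisfies
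$$I(X_M;Y\mid K,X_{J\setminus M})=I(X_J;Y\mid K)-I(X_{J\setminus M};Y\mid K)\ge\rho|M|.\tag{4}$$

*The decoding rule.* Define the score
$$s_M(x,y,\kappa)=\log\frac{\Pr(X_M=x_M\mid X_{J\setminus M}=x_{J\setminus M},\,Y=y,\,K=\kappa)}{\Pr(X_M=x_M\mid K=\kappa)},$$
with value $-\infty$ if the numerator is zero or undefined.

A *candidate* consists of one item from each pool $B_v$, $v\in J$. Let $x^t\in\{0,1\}^J$ be its membership vector in test $t$. The candidate *passes* if, for every nonempty $M\subseteq J$,
$$\sum_{t=1}^Ts_M(x^t,Y^t,K^t)\ge|M|\log n+\gamma.\tag{5}$$
The decoder chooses a passing candidate, or an arbitrary one if none passes. If the earlier steps were correct, it knows every $K^t$. To bound the probability of a first error, we may therefore analyze (5) with the true values of $K^t$.

*The true candidate.* The coordinates of $X_J$ are independent given $K$, so the mean of $s_M(X_J,Y,K)$ is the left side of (4). Given $K$, each of the at most $2d$ variables of $f$ and $f'$ is constant or an independent uniform bit. Both probabilities in the score thus lie in $[2^{-2d},1]$ almost surely, and $|s_M(X_J,Y,K)|\le2d$.

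By (3) and (4), the mean of the sum in (5) exceeds the threshold by at least $3d\sqrt{\gamma T}$. Hoeffding's inequality bounds the probability of failure for a given $M$ by $\exp(-9\gamma/8)\le2^{-\gamma}$.

*A false candidate.* Fix a candidate that is wrong exactly on a nonempty set $M\subseteq J$. Condition on all the $Q^t$ and $X^t$. The vectors $x^t_M$ are then independent, and each has the distribution of $X_M$ given $K=K^t$. Also $x^t_{J\setminus M}=X^t_{J\setminus M}$. By the definition of the score, each $2^{s_M(x^t,Y^t,K^t)}$ has conditional expectation at most 1.

Markov's inequality, applied to the product over $t$, shows that the candidate satisfies (5) for this $M$ with probability at most $n^{-|M|}2^{-\gamma}$. There are at most $n^{|M|}$ candidates that are wrong exactly on $M$.

Summing over both kinds of error, fewer than $2^d$ sets $M$, and at most $kd$ steps gives total error at most $kd\,2^{d+1-\gamma}=\delta/2$. □

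### 3.3 Saving tests when there are few phenotypes

A single item $u_v$ can be found in one stage with $\lceil\log n\rceil$ tests. Choose a function that depends on $v$, and force its other variables so that its value reveals $x_v$. Then, for each binary digit, test the items of $B_v$ having a 1 in that digit. We call this *reading* $v$.

When $k$ is small, it pays to read some variables and to hold them constant in all other tests. The constants must be chosen so that the remaining variables still affect some function.

**Lemma 5:** Let $\emptyset\ne C\subseteq V(f)$. There are $v\in C$ and $a\in\{0,1\}$ such that $f|_{v=a}$ depends on every variable of $C\setminus\{v\}$.

**Proof:** Choose $v\in C$ and $a$ to maximize $|V(f|_{v=a})\cap C|$. Suppose that $f|_{v=a}$ does not depend on some $w\in C\setminus\{v\}$. Setting $v=a$ in either $f|_{w=0}$ or $f|_{w=1}$ gives $f|_{v=a}$. So both of these functions depend on every variable of $f|_{v=a}$.

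If neither depended on $v$, both would equal $f|_{v=a}$, contradicting $w\in V(f)$. Hence one of them also depends on $v$, contradicting maximality. □

**Lemma 6:** Suppose $\mathcal F$ has at most $k$ functions, each with at most $d$ variables, and let $1\le e\le d$. We can fix a set $D$ of at most $k(d-e)$ variables so that every $v\in V\setminus D$ is a variable of some restricted function that has at most $e$ variables.

**Proof:** We maintain a list of restricted functions, initially $\mathcal F$, in which every unfixed variable occurs. Suppose a listed function $f$ has more than $e$ variables. Let $C$ be the set of its variables that occur in no other listed function.

If $C$ is empty, delete $f$ from the list. Otherwise fix one variable of $C$ according to Lemma 5. This changes no other listed function. The other variables of $C$ still occur in $f$, and those of $V(f)\setminus C$ still occur elsewhere.

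Each fixing reduces the number of variables of a function that had more than $e$. It therefore happens at most $d-e$ times per function. When the process ends, every listed function has at most $e$ variables. □

**Theorem 2:** The APT problem with arbitrary mechanisms can be solved by a randomized two-stage algorithm with error $\delta$ using
$$\Gamma(k,d)\log n+O(\sqrt{\lambda\log n}+\lambda)$$
tests, where $\lambda=\log(2k/\delta)$.

**Proof:** The first stage is given by Lemma 2. Choose $e$ attaining the minimum in $\Gamma(k,d)$, and apply Lemma 6.

The second stage consists of two sets of tests. The first set reads the variables of $D$, using at most $k(d-e)\lceil\log n\rceil$ tests. In the second set, the variables of $D$ are forced to their fixed values. The functions remaining in the list of Lemma 6 then form a located problem on $V\setminus D$, to which we apply Theorem 1 with $e$ in place of $d$. Neither set depends on the results of the other.

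Since $k(d-e)\le\Gamma(k,d)\le2^{d-1}$, rounding costs $O(1)$ tests. The total is as stated, and the error is at most $\delta/2+\delta/2$. □

## 4 APT for AND/OR formulas

We now show that formulas built from AND and OR already force the constant $\Gamma(k,d)$. For these mechanisms we can also remove the error.

### 4.1 A matching lower bound

We use known items as an address that selects one phenotype. Bshouty and Costa [4] use addresses of length $d-1$ in their non-adaptive lower bound for one function. With several phenotypes, different addresses compete for the same tests, so the bound survives adaptivity. Our formulas are nested canalizing functions, a class used to model gene regulation [8].

**Theorem 3:** Every adaptive algorithm with error $1/2$ needs at least $\Gamma(k,d)\log n-O(1)$ tests. An algorithm that never errs needs this many in expectation on some instance. Both statements hold even if every mechanism is an AND/OR formula in which no item occurs twice.

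**Proof:** We may assume $k\le2^{d-1}$, since further phenotypes can be copies of $P_1$ and do not change $\Gamma=\Gamma(k,d)$. We may also assume that $n$ is large in terms of $d$.

Put $L=\lceil\log k\rceil\le d-1$. Start with all binary words of length $L$, and replace $2^L-k$ sibling pairs by their parents. This leaves $k$ words $w_1,\dots,w_k$, none a prefix of another. Their lengths $\ell_r$ satisfy
$$\sum_r(d-\ell_r)=k(d-L)+2^L-k=\Gamma.$$

Reserve $L$ items $s_1,\dots,s_L$ as switches. From the other items form $\Gamma$ disjoint groups of size $m=\lfloor(n-L)/\Gamma\rfloor$, and assign $d-\ell_r$ groups to phenotype $r$. An instance chooses one item from each group, so there are $m^\Gamma$ instances.

Let $F_r$ be the OR of the items chosen for phenotype $r$, and define
$$P_r=s_1\circ_1\bigl(s_2\circ_2(\cdots(s_{\ell_r}\circ_{\ell_r}F_r)\cdots)\bigr).$$
Here $\circ_i$ is OR if the $i$-th letter of $w_r$ is 0, and AND if it is 1. Each $P_r$ has exactly $d$ responsible items.

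A test determines the word $\sigma\in\{0,1\}^L$ that records which switches are present. If $w_r$ is not a prefix of $\sigma$, then $P_r$ equals the letter of $\sigma$ at the first disagreement, whatever items were chosen. At most one $w_r$ is a prefix of $\sigma$. Each test therefore has at most two possible results on our instances.

With its random choices fixed, an algorithm is thus a binary decision tree on these instances. If it uses at most $T$ tests, it is correct on at most $2^T$ of them. Averaging over the random choices, error $1/2$ requires $2^T\ge m^\Gamma/2$. If the algorithm never errs, the instances reach distinct leaves, whose average depth is at least $\log m^\Gamma$. Both claims follow because $\log m^\Gamma=\Gamma\log n-O(1)$. □

**Corollary:** Fix $d\ge1$ and $0<\delta\le1/2$, and let $k=n^{o(1)}$. The optimal number of tests for a randomized algorithm with error $\delta$ is $(\Gamma(k,d)+o(1))\log n$, both for arbitrary mechanisms and for AND/OR formulas.

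**Proof:** We have $\lambda=o(\log n)$, so the bounds of Theorems 2 and 3 match. □

### 4.2 An algorithm that never errs

AND/OR formulas are *monotone*: adding items to a test cannot turn a phenotype off. This allows all the answers to be checked with few tests.

**Theorem 4:** Fix $d$ and let $k=n^{o(1)}$. If all phenotypes are monotone, there is a randomized algorithm that is always correct and uses at most $(\Gamma(k,d)+o(1))\log n$ tests in expectation on every instance. The constant is optimal.

**Proof:** Run the algorithm of Theorem 2 with $\delta=1/\log n$, so that $\lambda=o(\log n)$. It proposes phenotypes $P'_r$ with at most $d$ responsible items each. Let $R$ be the set of all these items, so $|R|\le kd$.

Apply Lemma 1 to $R$. For each resulting subset $S\subseteq R$, test both $S$ and $S\cup(U\setminus R)$. This takes $O(\log(2k))$ tests. If all results agree with the proposal, Lemma 1 gives
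$$P_r(S)=P'_r(S)=P_r(S\cup(U\setminus R))$$
for every $r$ and every $S\subseteq R$. Any set $S'\subseteq U$ lies between $S'\cap R$ and $(S'\cap R)\cup(U\setminus R)$. By monotonicity, $P_r(S')=P'_r(S'\cap R)=P'_r(S')$, so the proposal is correct.

If some result disagrees, determine all the phenotypes with $O(\log n)$ tests by applying Lemma 1 to $U$. This happens with probability at most $1/\log n$, so it adds $O(1)$ to the expectation. Optimality follows from Theorem 3. □

## 5 Conclusions

For fixed $d$ and $k=n^{o(1)}$, we determined the leading constant of randomized adaptive phenotype testing with arbitrary mechanisms. To first order, no instance is harder than a balanced tree of known switches, and two stages are as good as full adaptivity. The lower bound mixes AND and OR within a phenotype, so we make no general claim of optimality for the narrower class of [5].

We do not know whether a deterministic algorithm attains $\Gamma(k,d)$ for monotone mechanisms. For fixed $k$, $d$ and $\delta$, our bounds differ by $O(\sqrt{\log n})$, and the true second-order term is open. So is the leading constant when $k$ is a power of $n$ or when $d$ grows with $n$.

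## References

1. R. Ahlswede, "Multi-way communication channels", Proc. 2nd International Symposium on Information Theory (Tsahkadsor, 1971): 23–52 (1973).
2. T. Akutsu, S. Miyano, S. Kuhara, "Identification of genetic networks from a small number of gene expression patterns under the Boolean network model", Pacific Symposium on Biocomputing: 17–28 (1999).
3. G.K. Atia, V. Saligrama, "Boolean compressed sensing and noisy group testing", IEEE Trans. Inform. Theory 58(3): 1880–1901 (2012).
4. N.H. Bshouty, A. Costa, "Exact learning of juntas from membership queries", arXiv:1706.06934 (2017).
5. F.Y.L. Chin, H.C.M. Leung, S.M. Yiu, "Adaptive phenotype testing for AND/OR items", Algorithms and Computation (ISAAC), Springer (2011).
6. P. Damaschke, "Adaptive versus nonadaptive attribute-efficient learning", Machine Learning 41: 197–215 (2000).
7. P. Damaschke, "On parallel attribute-efficient learning", J. Comput. Syst. Sci. 67(1): 46–62 (2003).
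8. S. Kauffman, C. Peterson, B. Samuelsson, C. Troein, "Random Boolean network models and the yeast transcriptional network", PNAS 100(25): 14796–14799 (2003).
9. M.B. Malyutov, "The separating property of random matrices", Math. Notes 23(1): 84–91 (1978).
10. A. Salomaa, "On essential variables of functions, especially in the algebra of logic", Ann. Acad. Sci. Fenn. Ser. A I 339 (1963).
11. J. Scarlett, V. Cevher, "Limits on support recovery with probabilistic models: an information-theoretic framework", IEEE Trans. Inform. Theory 63(1): 593–620 (2017).
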